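# A SHORT CONVERGENCE PROOF, WITH A CORRECTED PARAMETER RANGE, FOR A PERTURBED THREE-STEP ALGORITHM FOR MIXED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the existence, uniqueness and convergence theorem of Liu, Zhu, Kang and Ume for completely generalized nonlinear mixed quasi-variational inequalities, under its original hypotheses, when the resolvent parameter satisfies $0<\rho\le1$. The only result quoted is the Banach contraction principle. For $\rho>1$ we show that the published statement is false. The same proof covers this range under a corrected condition, which is best possible in terms of the constants appearing in the original conditions.

*Mathematics Subject Classification*: 47J20, 49J40.

*Key words and phrases*: Quasi-variational inequality; Maximal monotone operator; Three-step iteration with errors; Graph-convergence; Counterexample.

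## 1. Introduction

Many variational inequalities can be solved by rewriting them as fixed point equations for a resolvent. In 1994, Hassouni and Moudafi [3] applied this method to mixed variational inequalities. In 2000, Huang, Bai, Cho and Kang [4] carried it over to mixed quasi-variational inequalities. In 2006, Liu, Zhu, Kang and Ume [7] considered the more general problem (2.1) below. Their main result, [7, Theorem 4.1], asserts that the problem has exactly one solution and that a perturbed three-step algorithm with errors converges to it. A related class of problems is treated in [6].

The proof in [7] estimates an auxiliary relaxed mapping, repeats the estimate along the iterates, and substitutes three recursions into one another. It also relies on Attouch's characterization of graph-convergence [1] and on a lemma of L. S. Liu [5] about real sequences. We know of no other proof of the theorem and of no earlier correction.

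In this paper, we keep from [7] the fixed point formulation and the grouping of terms in the Lipschitz estimate, and we shorten the rest. The estimate is made once, with no relaxation parameter. The two inner steps of the algorithm need no contraction factor: it is enough that they increase the distance to the solution by at most $o(1)$. Graph-convergence is used at a single point, directly from its definition. No lemma from [1], [5] or [7] is assumed. The idea of comparing a multi-step iteration with a one-step iteration is known; see Rhoades and Şoltuz [8] and Bravo, Cominetti and Pavez-Signé [2, Section 4].

The theorem of [7] cannot be proved exactly as printed. It has four alternative conditions, (4.3)-(4.6) below. We prove the two cases with $\rho\le1$ in full. In each of the two cases with $\rho>1$, even existence and uniqueness can fail (Example 5.2). For $\rho>1$ we prove the conclusion under the single inequality (4.7), and we construct a divergent iteration for all values of the constants that violate it (Example 5.1).

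## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space, $I$ is its identity mapping, and $\rho>0$ is fixed. Let $g,a,b,c,d:H\to H$, $N:H\times H\times H\to H$ and $f\in H$. Let $W,W_n:H\times H\to2^H$ $(n\ge0)$ be maximal monotone in the first variable. The problem of [7] asks for $u\in H$ with

$$f\in g(u)-N(a(u),b(u),c(u))+W(g(u),d(u)).\tag{2.1}$$

**Definition 2.1.** Let $\xi,\zeta,\eta>0$. With respect to the first, second and third argument of $N$, respectively, $a$ is *$\xi$-generalized pseudo-contractive*, $b$ is *$\zeta$-relaxed Lipschitz* and $c$ is *$\eta$-strongly monotone* if, for all $x,y,v,w\in H$,

$$\begin{aligned}
\langle N(a(x),v,w)-N(a(y),v,w),x-y\rangle&\le\xi\|x-y\|^2,\\
\langle N(v,b(x),w)-N(v,b(y),w),x-y\rangle&\le-\zeta\|x-y\|^2,\\
\langle N(v,w,c(x))-N(v,w,c(y)),x-y\rangle&\ge\eta\|x-y\|^2.
\end{aligned}$$

**Definition 2.2.** An operator $M:H\to2^H$ is *maximal monotone* if $\langle y-y',x-x'\rangle\ge0$ whenever $y\in Mx$ and $y'\in Mx'$, and $(I+\lambda M)(H)=H$ for every $\lambda>0$. Its *resolvent* is $J_\rho^M=(I+\rho M)^{-1}$.

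Monotonicity gives $\|x-x'\|\le\|(x+\rho y)-(x'+\rho y')\|$, so the resolvent is single-valued and non-expansive.

**Definition 2.3.** We write $M_n\xrightarrow{G}M$ (*graph-convergence*) if, whenever $y\in Mx$, there are $x_n\to x$ and $y_n\to y$ with $y_n\in M_nx_n$.

## 3. The Perturbed Three-step Iterative Algorithm with Errors

For $x\in H$ put

$$Ex=g(x)+\rho\,[f-g(x)+N(a(x),b(x),c(x))],\tag{3.1}$$

$$Tx=x-g(x)+J_\rho^{W(\cdot,d(x))}(Ex),\tag{3.2}$$

and define $T_n$ in the same way from $W_n$. By the definition of the resolvent,

$$Tu=u\iff Eu\in g(u)+\rho W(g(u),d(u))\iff u\text{ solves (2.1)}.\tag{3.3}$$

**Algorithm 3.1.** ([7]) Starting from any $u_0\in H$, compute

$$\begin{aligned}
w_n&=(1-a_n''-b_n'')u_n+a_n''T_nu_n+b_n''r_n,\\
v_n&=(1-a_n'-b_n')u_n+a_n'T_nw_n+b_n'q_n,\\
u_{n+1}&=(1-a_n-b_n)u_n+a_nT_nv_n+b_np_n.
\end{aligned}\tag{3.4}$$

Here $\{p_n\},\{q_n\},\{r_n\}$ are bounded sequences in $H$, the three coefficients in each line are nonnegative,

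$$\sum_{n=0}^\infty a_n=\infty,\qquad a_n'b_n''\to0,\qquad b_n'\to0,\tag{3.5}$$

and either

$$\sum_{n=0}^\infty b_n<\infty\tag{3.6}$$

or

$$b_n=a_nh_n\quad\text{with }0\le h_n\to0.\tag{3.7}$$

**Lemma 3.1.** *Suppose that every $T_n$ is $\theta$-Lipschitz continuous for one $\theta\in[0,1)$, and that $\delta_n=\|T_nu-u\|\to0$ for some $u\in H$. Then $u_n\to u$.*

*Proof.* Put $e_n=\|u_n-u\|$ and $\gamma=1-\theta$, and let $L$ bound the distances of all $p_n,q_n,r_n$ from $u$. For every $x\in H$,

$$\|T_nx-u\|\le\theta\|x-u\|+\delta_n\le\|x-u\|+\delta_n.$$

The weaker bound gives $\|w_n-u\|\le e_n+\delta_n+Lb_n''$, and then, by (3.5),

$$\|v_n-u\|\le e_n+2\delta_n+L(a_n'b_n''+b_n')=e_n+o(1).$$

The stronger bound, used in the last step only, gives

$$e_{n+1}\le(1-\gamma a_n)e_n+a_n\,o(1)+Lb_n.$$

Under (3.7) put $\lambda_n=e_n$. Under (3.6) put $\lambda_n=e_n+L\sum_{i\ge n}b_i$, where the added tail tends to $0$. In both cases

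$$\lambda_{n+1}\le(1-\gamma a_n)\lambda_n+a_n\,o(1).$$

Given $\varepsilon>0$, this $o(1)$ is at most $\gamma\varepsilon$ from some index $m$ on. Then $\lambda_{n+1}-\varepsilon\le(1-\gamma a_n)(\lambda_n-\varepsilon)$ for $n\ge m$, so

$$e_n\le\lambda_n\le\varepsilon+\lambda_m\prod_{i=m}^{n-1}(1-\gamma a_i).$$

The product tends to $0$ because $\sum a_i=\infty$. Hence $e_n\to0$. ∎

**Remark 3.1.** Adding the tail of a summable error is a standard device; see, for instance, the proof of [2, Theorem 2.4]. The closing product estimate is the usual one for recursions of the type in [5].

## 4. Existence and Convergence

We use the following hypotheses of [7, Theorem 4.1]. As there, the Lipschitz constants in (H1) are positive.

**(H1)** The mappings $a,b,c,d,I-g$ are Lipschitz continuous with constants $p,q,r,s,l$, respectively, and $N$ is Lipschitz continuous in its three arguments with constants $\alpha,\beta,h$.

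**(H2)** The three inequalities of Definition 2.1 hold.

**(H3)** $W_n(\cdot,y)\xrightarrow{G}W(\cdot,y)$ for each $y\in H$, and there is $\mu\ge0$ such that every $V\in\{W,W_0,W_1,\dots\}$ satisfies

$$\|J_\rho^{V(\cdot,x)}(z)-J_\rho^{V(\cdot,y)}(z)\|\le\mu\|x-y\|,\quad\forall x,y,z\in H.\tag{4.1}$$

Put

$$k=l+\mu s,\qquad j=\sqrt{1-2\zeta+\beta^2q^2}+\sqrt{1-2\eta+h^2r^2},$$

$$\begin{aligned}
A&=1+\alpha^2p^2-2\xi-(j-l)^2,&A'&=1+\alpha^2p^2-2\xi-(j+l)^2,\\
B&=1-\xi-(1-k-l)(j-l),&B'&=1-\xi-(1-k+l)(j+l),\\
C&=1-(1-k-l)^2,&C'&=1-(1-k+l)^2,
\end{aligned}$$

and write $D=\sqrt{B^2-AC}$ and $D'=\sqrt{B'^2-A'C'}$ when these are real. Besides (H1)-(H3), the statement in [7] assumes

$$k+\rho j+|1-\rho|l<1\tag{4.2}$$

and one of

$$\rho\le1,\quad A>0,\quad B>\sqrt{AC},\quad\frac{C}{B+D}<\rho<\frac{C}{B-D};\tag{4.3}$$

$$\rho\le1,\quad A<0,\quad\frac{C}{B+D}<\rho;\tag{4.4}$$

$$\rho>1,\quad A'>0,\quad B'>\sqrt{A'C'},\quad\frac{C'}{B'+D'}<\rho<\frac{C'}{B'-D'};\tag{4.5}$$

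$$\rho>1,\quad A'<0,\quad\frac{C'}{B'+D'}<\rho.\tag{4.6}$$

Section 5 shows that the last two alternatives are insufficient. We replace them by

$$\rho>1,\quad\mu s+\rho(1+\alpha p+j+l)<2.\tag{4.7}$$

**Theorem 4.1.** *Assume* (H1)-(H3) *and one of the following:*

(a) (4.2) *holds together with* (4.3) *or* (4.4);

(b) (4.7) *holds.*

*Then problem* (2.1) *has exactly one solution $u\in H$, and every sequence $\{u_n\}$ produced by Algorithm 3.1 converges strongly to $u$.*

*Proof.* Let $\sigma=\xi$ in case (a) and $\sigma=-\alpha p$ in case (b), and put

$$\kappa=\sqrt{(1-\rho)^2+2\sigma\rho(1-\rho)+\rho^2\alpha^2p^2},\qquad\theta=k+\rho j+|1-\rho|l+\kappa.$$

*Step 1: $T$ and all $T_n$ are $\theta$-Lipschitz continuous.* Let $x,y\in H$, $z=x-y$ and $G=z-(g(x)-g(y))$. Changing the arguments of $N$ one at a time, in order, write

$$N(a(x),b(x),c(x))-N(a(y),b(y),c(y))=X+Y+Z.$$

By (H1), the norms of $X,Y,Z,G$ are at most $\alpha p,\beta q,hr,l$ times $\|z\|$. By (H2), $\langle Y,z\rangle\le-\zeta\|z\|^2$ and $\langle Z,z\rangle\ge\eta\|z\|^2$. Moreover,

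$$(1-\rho)\langle X,z\rangle\le(1-\rho)\sigma\|z\|^2,\tag{4.8}$$

by (H2) in case (a) and by the Cauchy-Schwarz inequality in case (b). Expanding the squares of the norms therefore gives

$$\|(1-\rho)z+\rho X\|\le\kappa\|z\|,\qquad\|Y+z\|+\|Z-z\|\le j\|z\|.$$

Since

$$Ex-Ey=[(1-\rho)z+\rho X]+\rho(Y+z)+\rho(Z-z)-(1-\rho)G,$$

non-expansiveness of the resolvents and (4.1) show that each $S\in\{T,T_0,T_1,\dots\}$ satisfies

$$\|Sx-Sy\|\le\|G\|+\mu s\|z\|+\|Ex-Ey\|\le\theta\|z\|.$$

*Step 2: $\theta<1$.* In case (b), $\kappa=\rho-1+\rho\alpha p$, so $\theta=\mu s+\rho(1+\alpha p+j+l)-1<1$.

In case (a), (4.2) gives $0<l\le k<1$, so $C>0$. Either of (4.3) and (4.4) gives $B-D<C/\rho<B+D$; for (4.4), note that $D>|B|$. Thus $(C/\rho-B)^2<B^2-AC$, that is,

$$0>A\rho^2-2B\rho+C=\kappa^2-\bigl(1-k-\rho j-(1-\rho)l\bigr)^2.$$

The expression in the last parentheses is positive by (4.2), so $\theta<1$.

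By the Banach contraction principle, $T$ has exactly one fixed point $u$. By (3.3), it is the unique solution of (2.1).

*Step 3: $T_nu\to u$.* By (3.3), $Eu=g(u)+\rho y$ with $y\in W(g(u),d(u))$. By (H3), choose $x_n\to g(u)$ and $y_n\to y$ with $y_n\in W_n(x_n,d(u))$. The non-expansive mapping $J_n=J_\rho^{W_n(\cdot,d(u))}$ sends $x_n+\rho y_n$ to $x_n$. Hence

$$\|T_nu-u\|=\|J_n(Eu)-g(u)\|\le\|Eu-x_n-\rho y_n\|+\|x_n-g(u)\|\to0.$$

Lemma 3.1 now gives $u_n\to u$. ∎

**Remark 4.1.** Step 3 is the standard argument for one direction of the characterization in [1], applied at one point.

**Remark 4.2.** The estimate [7, (4.7)] uses our inequality (4.8) with $\sigma=\xi$ for every $\rho>0$. When $\rho>1$, this requires the lower bound $\langle X,z\rangle\ge\xi\|z\|^2$, whereas (H2) supplies the upper bound. This is the source of the error.

## 5. Examples

The first example shows that (4.7) is best possible. The second shows that neither (4.5) nor (4.6) guarantees existence or uniqueness. In both, $W(\cdot,y)$ is a constant single-valued operator, hence maximal monotone, and $W_n=W$ for all $n$.

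**Example 5.1.** Prescribe any $\rho>1$, any $l,s,\alpha,p,\xi>0$ and any $\mu,j\ge0$. Let $H=\mathbb R$, $f=0$ and

$$g(x)=(1+l)x,\quad a(x)=-px,\quad b(x)=-(1+j)x,\quad c(x)=x,\quad d(x)=sx,$$

$$N(x,y,z)=\alpha x+y+z,\qquad W(x,y)=\{\mu y/\rho\}.$$

Then $J_\rho^{W(\cdot,y)}(z)=z-\mu y$. Hypotheses (H1)-(H3) hold with $q=\zeta=1+j$ and $\beta=h=r=\eta=1$, and these constants give the prescribed value of $j$. From (3.1) and (3.2),

$$T_nx=-\theta x,\qquad\theta=\mu s+\rho(1+\alpha p+j+l)-1.$$

In Algorithm 3.1 take $u_0=1$, $a_n=1$ and $b_n=a_n'=b_n'=a_n''=b_n''=0$. Then $u_n=(-\theta)^n$, which diverges whenever (4.7) fails.

In particular, let

$$\rho=\tfrac32,\quad\alpha=s=1,\quad p=\xi=\tfrac12,\quad l=\mu=\tfrac1{10},\quad j=0.$$

The left side of (4.2) is $\frac14$, and $A'=0.24$, $B'=0.41$, $C'=0.19$, $D'=0.35$. The two bounds in (4.5) are $\frac14$ and $\frac{19}6$. All the hypotheses of [7, Theorem 4.1] therefore hold, yet $u_n=(-\frac32)^n$.

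**Remark 5.1.** Conditions (4.2)-(4.6) depend only on the numbers $\rho,l,\mu,s,\alpha,p,\xi,j$. Fix values allowed by [7, Theorem 4.1]. If $\rho\le1$, or if (4.7) holds, Theorem 4.1 proves the whole conclusion. Otherwise Example 5.1 is a counterexample with those same values. Thus Theorem 4.1 proves the published assertion for every choice of these eight numbers for which it is true.

**Example 5.2.** Let $H=\mathbb R$, $\rho=\frac32$ and

$$g=c=d=I,\quad a=\tfrac12I,\quad b=-I,\quad N(x,y,z)=x+y+z,\quad W(x,y)=\{-y/2\}.$$

Hypotheses (H1)-(H3) hold with $p=\frac12$, $l=\frac1{10}$, $\mu=\frac34$, any $\xi\ge\frac12$, and $q=r=s=\alpha=\beta=h=\zeta=\eta=1$. Here $j=0$, $C'=\frac{15}{16}$, and the left side of (4.2) is $\frac9{10}$.

For $\xi=\frac35$ we have $A'=\frac1{25}$ and $B'=\frac38$, and (4.5) holds, its bounds being $1.34\ldots$ and $17.4\ldots$. For $\xi=1$ we have $A'=-\frac{19}{25}$ and $B'=-\frac1{40}$, and (4.6) holds, its bound being $1.14\ldots$.

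However, (2.1) reads $f=u-\frac12u-\frac12u=0$. It has no solution if $f\ne0$, and every real number is a solution if $f=0$.
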